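# A CRAMÉR-TYPE THEOREM FOR ROBUST ESTIMATORS OF THE WAVELET VARIANCE OF GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** M-estimators guard the wavelet variance of a time series or random field against contamination, and they obey a central limit theorem. That theorem does not control the relative error in small tail probabilities. This paper bounds the relative error in finite samples. The weight function is bounded and nondecreasing. The wavelet coefficients are jointly Gaussian with mean zero, a common variance and an arbitrary correlation matrix $R$, and the standard error is computed from $R$. If $\gamma=\operatorname{tr}R^3/(\operatorname{tr}R^2)^{3/2}$ tends to zero, both tails are asymptotic to normal tails out to $o(\gamma^{-1/3})$ standard errors. The order of this zone is exact whenever $\operatorname{tr}R^3$ is of larger order than $\operatorname{tr}R^2\max_i(R^2)_{ii}$. For a block of $B$ stationary coefficients with a square integrable spectral density, the classical zone $o(B^{1/6})$ is attained if and only if the cube of the spectral density is integrable.

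*Key words and phrases:* Change of measure, Gaussian random field, Long memory, M-estimation, Martingale, Relative error, Wavelet variance.

## 1. Introduction

A wavelet transform separates a time series or random field into components that live on different scales, and the wavelet variance records how much variability each scale carries (Percival and Walden, 2000). The customary estimator, an average of squared coefficients, can be ruined by a few bad observations. Mondal and Percival (2012) therefore applied M-estimation to the logarithms of the squared coefficients. Their Theorem 1 asserts asymptotic normality, and its proof covers stationary Gaussian coefficients with a square integrable spectral density function (SDF). Kouamo, Lévy-Leduc and Moulines (2013) and Guerrier et al. (2022) proved joint central limit theorems over several scales for related estimators.

When many scales or many regions of an image are screened together, each comparison is made at a very small significance level. What matters then is the ratio of the true tail probability to the normal one. For a sum of $B$ independent, identically distributed, bounded variables, Cramér (1938) showed that this ratio tends to one out to $o(B^{1/6})$ standard deviations.

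Less is known for nonlinear functions of dependent Gaussian variables. Quantitative forms of the theorem of Breuer and Major (1983), such as that of Nourdin, Nualart and Peccati (2021), bound absolute errors. The moderate deviation principles of Bryc and Dembo (1997), Djellout, Guillin and Wu (2006) and Tsirelson (2007) determine a tail probability at $x$ standard deviations only up to a factor $e^{o(x^2)}$.

Two lines of work on relative errors are closest to ours. Schulte and Thäle (2016) and Fang and Koike (2023) treat a single Wiener chaos, whereas a bounded weight function involves infinitely many. Jirak (2026) obtains the classical zone, with the optimal error term, for stationary sums whose coupling coefficients decay geometrically, or at a fast enough polynomial rate in an exponential Orlicz norm. His processes need not be Gaussian.

Here we bound the relative error for every estimator in the class of Mondal and Percival, including the median, with constants that depend on the weight function alone. We assume Gaussianity, but not stationarity, a rate of decay for correlations, or an invertible correlation matrix. We then identify where the approximation breaks down, which gives a spectral criterion for the classical zone.

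## 2.1. Wavelet Variance for Time Series and Random Fields

Let $\{h_{j,l}\}$ be a level $j$ Daubechies wavelet filter. The coefficients of a series $\{X_t\}$ and of a field $\{X_{u,v}\}$ are

$$W_{j,t}=\sum_l h_{j,l}X_{t-l},\qquad W_{j,j',u,v}=\sum_{l,l'}h_{j,l}h_{j',l'}X_{u-l,v-l'},$$

and their variances are the wavelet variances. If $X$ is Gaussian and intrinsically stationary and the filter is wide enough, any finite collection of coefficients from one level satisfies the following.

**Assumption 1** *The variables $Y_i$, $i\in\mathcal I$, are jointly Gaussian with mean zero and common variance $\nu^2>0$. The set $\mathcal I$ has $B$ elements.*

## 2.2. Measures of Dependence

Let $R$ be the correlation matrix of the $Y_i$, and let $\|R\|$ be its largest eigenvalue. Put

$$\gamma=\frac{\operatorname{tr}R^3}{(\operatorname{tr}R^2)^{3/2}},\qquad \beta=\frac{\|R\|}{(\operatorname{tr}R^2)^{1/2}},\qquad \delta=\frac{\max_i(R^2)_{ii}}{(\operatorname{tr}R^2)^{1/2}},\qquad \eta=\frac{B^2}{\operatorname{tr}R^2}.$$

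The mean-type estimator $B^{-1}\sum Y_i^2$ has skewness $\sqrt8\,\gamma$ and $\eta$ equivalent degrees of freedom. From $(\operatorname{tr}R^2)^2\le B\operatorname{tr}R^3$ and $\|R\|^3\le\operatorname{tr}R^3\le\|R\|\operatorname{tr}R^2$ we get

$$\eta^{-1/2}\le\gamma\le\beta\le\gamma^{1/3}\le1. \tag{2.1}$$

Also $\eta^{-1/2}\le\delta$.

## 3. Tail Probabilities of the M-estimator

**Assumption 2** *The function $\varphi$ is bounded and nondecreasing, and $\varphi(-\infty)<0<\varphi(\infty)$.*

Write

$$Q_i=\log Y_i^2,\qquad \Psi(y)=\sum_{i\in\mathcal I}\varphi(Q_i-y),\qquad \lambda(y)=\mathrm E\,\varphi(Q_i-y).$$

If $p$ is the density of $Q_i$, then $\lambda'(y)=-\int p(y+v)\,d\varphi(v)<0$ and $\lambda''$ is bounded. Thus $\lambda$ has one zero $\mu_0$, and $\mu_0-\log\nu^2$ is a known constant determined by $\varphi$.

The estimator $T$ is any measurable choice of a minimizer of $|\Psi|$, or of a point where $\Psi$ changes sign. With $\bar\Phi=1-\Phi$ the standard normal tail, define

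$$s^2=\frac{\operatorname{var}\Psi(\mu_0)}{B^2\lambda'(\mu_0)^2},\qquad \Pi_\pm(x)=\frac{\Pr\{\pm(T-\mu_0)>xs\}}{\bar\Phi(x)}.$$

**Theorem 1** *Under Assumptions 1 and 2 there are positive constants $c$ and $C$, depending only on $\varphi$, such that*

$$|\log\Pi_\pm(x)|\le C\{(1+x)\gamma^{1/3}+x^3\gamma\} \tag{3.1}$$

*whenever $x\ge0$ and $(1+x)\beta\le c$.*

Consider a sequence of problems indexed by $N$, in which $\varphi$ is fixed but the process, the level and $\mathcal I$ may all change. If $\gamma\to0$ and $x_N=o(\gamma^{-1/3})$, then (2.1) and (3.1) give

$$\sup_{0\le x\le x_N}|\Pi_\pm(x)-1|\to0. \tag{3.2}$$

The proof is in the Appendix. Following Huber (1964), monotonicity turns a tail of $T$ into a tail of a sum. We represent that sum as a continuous martingale and compare it with a Gaussian variable by a change of time, as in Heyde and Brown (1970) and Eldan, Mikulincer and Zhai (2020). Tilting by exponential martingales follows Grama and Haeusler (2000) and Fan and Shao (2024). Conditional expectations of successive brackets also appear in Friz, Gatheral and Radoičić (2022).

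The new step is Lemma 3. It constructs one random variable, with mean at most $C\gamma$, that controls the fluctuations of the quadratic variation and also its own, even when $\varphi$ has jumps.

## 4.1. Extent of the Normal Zone

The next result describes the edge of the zone. Let $\kappa=8\operatorname{tr}R^3/(Bs)^3$, which by Lemma 2 has the same order as $\gamma$.

**Theorem 2** *Consider a sequence of problems satisfying Assumptions 1 and 2, with $\varphi$ fixed.*

*(a) If $x=x_N\ge1$ satisfies $x\beta\to0$, $x^3\delta\to0$ and $x^3\gamma=O(1)$, then*
$$\Pi_\pm(x)=\exp(\pm\kappa x^3/6)\{1+o(1)\}.$$

*(b) If $\delta/\gamma\to0$ and $x_N^3\gamma\to\infty$, then $\sup_{0\le x\le x_N}\Pi_+(x)\to\infty$.*

*(c) If $\delta\to0$, then $(T-\mu_0)/s$ converges in distribution to $N(0,1)$ if and only if $\gamma\to0$.*

In the setting of Mondal and Percival, the two theorems take the following form.

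**Corollary 1** *Let Assumptions 1 and 2 hold, where $\{Y_i\}$ is a fixed stationary process on $\mathbb Z^d$ with square integrable SDF $S$, and $\mathcal I=\{0,\dots,N-1\}^d$.*

*(i) We have $\gamma\to0$ and $Bs^2\to\lambda'(\mu_0)^{-2}\sum_i\operatorname{cov}\{\varphi(Q_i-\mu_0),\varphi(Q_0-\mu_0)\}$.*

*(ii) If $\int S^q<\infty$ for some $2<q\le3$, then (3.2) holds for every $x_N=o(B^{1/2-1/q})$.*

*(iii) Relation (3.2) holds for every $x_N=o(B^{1/6})$ if and only if $\int S^3<\infty$.*

By (i), their central limit theorem is the case of bounded $x_N$ in (3.2).

## 4.2. Simultaneous Confidence Intervals

Suppose $m$ wavelet variances are estimated with the same $\varphi$, that each problem has $\gamma\le\gamma_*$, and that the values of $s$ are known. Fix $\alpha\in(0,1)$ and let $\bar\Phi(z)=\alpha/(2m)$, so that $z^2\le2\log(2m/\alpha)$. If $\gamma_*\to0$ and $\log m=o(\gamma_*^{-2/3})$, Theorem 1 shows that the $m$ intervals $T\pm zs$ all cover their targets with probability at least $1-\alpha-o(1)$. The estimators may depend on one another in any way.

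## 5. Examples

First suppose that $\|R\|$ is at most a constant times $\operatorname{tr}R^2/B$. Then $\gamma$ has order $\eta^{-1/2}$ by (2.1). If $\eta\to\infty$, the zone is $o(\eta^{1/6})$, however fast the scale grows.

Next let $Y_t$ be a fractionally differenced series with memory parameter $0<\vartheta<1/4$, so that its correlations $\rho_k$ have order $(1+|k|)^{2\vartheta-1}$. For $\vartheta<1/6$ the zone is $o(N^{1/6})$. For $\vartheta>1/6$, the trace of $R^3$ lies between $(N^{-1}\sum_{i,j}R_{ij})^3$ and, by Young's inequality, $N(\sum_{|k|<N}\rho_k^{3/2})^2$. Both have order $N^{6\vartheta}$. By Theorem 2(b), the exact order of the zone is $N^{1/2-2\vartheta}$ for every $\varphi$.

Finally take the median of an odd number $B$ of independent $Q_i$, for which $\delta=\gamma=B^{-1/2}$. If $F_Q$ is their distribution function, then $2\sqrt B\{F_Q(T)-\frac12\}$ has density proportional to $(1-z^2/B)^{(B-1)/2}$. Its tail is therefore asymptotic to $\bar\Phi(z)$ for $z=o(B^{1/4})$. The value $T=\mu_0+xs$ corresponds to

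$$z=x+bx^2B^{-1/2}+O(x^3/B),\qquad b=p'(\mu_0)/\{4p(\mu_0)^2\}>0.$$

Hence $\Pi_+(tB^{1/6})\to e^{-bt^3}$ for fixed $t>0$, and the zone is exact here too.

## 6. Discussion

The zone in (3.2) is governed by the skewness of the mean-type estimator, whatever the weight function. We have shown that its order is exact when $\delta=o(\gamma)$, and for the median of independent coefficients. We do not claim exactness in all remaining cases, where the skewness of $T$ might cancel for special weight functions.

The term $(1+x)\gamma^{1/3}$ in (3.1) is larger than the error Jirak (2026) obtains under his conditions, and we do not expect it to be optimal. Our results also take $s$ as known. Estimating $s$ accurately enough to preserve the zone is a separate problem.

## Appendix: Proofs

Rescaling allows us to take $\nu=1$ and $\varphi(\infty)-\varphi(-\infty)=\frac12$. Throughout, $Z$ is standard normal with density $\phi$, and $c,C$ are positive constants depending only on $\varphi$. Put $K=\|R\|$ and $\Delta_i=(R^2)_{ii}$. The spectral theorem and the Cauchy–Schwarz bound $\Delta_i^2\le R_{ii}(R^3)_{ii}$ give

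$$\Delta_i\le K,\qquad (R^3)_{ii}\le K^2,\qquad (R^4)_{ii}\le K^2\Delta_i,\qquad \sum_i\Delta_i^2\le\operatorname{tr}R^3. \tag{A.1}$$

Martingales below are continuous and start at zero. A martingale or bracket without a time index denotes its terminal value. We use the following consequence of the theorems of Girsanov and Lévy (Revuz and Yor, 1999).

**(G)** If $\Xi$ has bounded bracket, then $\exp(\Xi-\frac12\langle\Xi\rangle)$ is the density of a probability measure. If $G$ is a martingale with $\langle G\rangle=1$, then $G-\langle G,\Xi\rangle$ is standard normal under that measure.

### A.1. Proof of Theorem 1

Five lemmas come first.

**Lemma 1** *If $k$ is measurable and $\sup k-\inf k\le1$, then for $|\rho|\le1$ and all $z$,*

$$\big|\mathrm E\,k(\rho z+\sqrt{1-\rho^2}\,Z)-\mathrm E\,k(Z)-\rho z\,\mathrm E\{Zk(Z)\}\big|\le C\rho^2(1+z^2).$$

*Proof of Lemma 1.* The claim is clear for $|\rho|>\frac12$. Otherwise let $\Gamma(m,v)=\mathrm E\,k(m+\sqrt v Z)$. Differentiating the Gaussian density shows that $\partial_m\Gamma(0,1)=\mathrm E\{Zk(Z)\}$ and that $\partial_m^2\Gamma=2\partial_v\Gamma$ is bounded for $v\ge\frac34$. Apply Taylor's theorem from $(0,1)$ to $(\rho z,1)$, and then to $(\rho z,1-\rho^2)$. ∎

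**Lemma 2** *For $|y-\mu_0|\le1$ let $f_y(z)=\varphi(\log z^2-y)-\lambda(y)$ and $\sigma_y^2=\operatorname{var}\Psi(y)$. Then*

$$\mathrm E\{f_y(Z)(Z^2-1)\}=2|\lambda'(y)|\ge c,\qquad c\operatorname{tr}R^2\le\sigma_y^2\le\operatorname{tr}R^2,\qquad \Big|\frac{\sigma_y}{\sigma_{\mu_0}}-1\Big|\le C|y-\mu_0|.$$

*In particular $s$ has order $\eta^{-1/2}$. If $0\le xs\le1$, $y=\mu_0\pm xs$ and $M=\pm\sigma_y^{-1}\sum f_y(Y_i)$, there are $x_1,x_2$ with $|x_j-x|\le C(x^2s+\beta)$ such that*

$$\Pr(M>x_1)\le\Pr\{\pm(T-\mu_0)>xs\}\le\Pr(M>x_2). \tag{A.2}$$

*Proof of Lemma 2.* Differentiating $\mathrm E f_y(tZ)=\lambda(y-2\log t)-\lambda(y)$ at $t=1$ gives the first claim. Let $c_q$ be the coefficients of $f_y$ in the orthonormal Hermite basis. Since $f_y$ is even and centered,
$$\sigma_y^2=\sum_{q=2,4,\dots}c_q^2\sum_{i,j}R_{ij}^q,$$
which gives the second claim.

Apply Lemma 1 to the even, centered function $f_y+f_{\mu_0}$. Conditioning on $Y_i$ in each covariance, we obtain

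$$|\sigma_y^2-\sigma_{\mu_0}^2|\le C\sum_{i,j}R_{ij}^2\,\mathrm E\{|f_y-f_{\mu_0}|(Z)(1+Z^2)\}.$$

The expectation is at most $C|y-\mu_0|$, because $\varphi$ has bounded variation and $(1+e^v)p(v)$ is bounded. This proves the third claim.

If $\varphi(Q_i-\cdot)$ and $\varphi(Q_j-\cdot)$ jump at the same point, then $Q_i-Q_j$ lies in a fixed countable set. That event has probability zero unless $|R_{ij}|=1$, and at most $K$ variables can be perfectly correlated with one another. Hence all jumps of $\Psi$ are at most $K$, and $|\Psi(T)|\le K$ almost surely. As $\Psi$ is nonincreasing,

$$\{\Psi(y)>K\}\subset\{T>y\}\subset\{\Psi(y)>-2K\}.$$

For $y=\mu_0+xs$ we have $\Psi(y)=B\lambda(y)+\sigma_yM$ and $-B\lambda(y)/\sigma_y=x\{1+O(xs)\}$. This gives (A.2) for the upper tail. The lower tail is symmetric. ∎

Call $f$ *admissible* if it is even, has total variation at most one, satisfies $\mathrm Ef(Z)=0$, and has $\sigma^2:=\operatorname{var}\sum f(Y_i)\ge c\operatorname{tr}R^2$, where $c$ is half the constant in Lemma 2. The functions $\pm f_y$ are admissible. Write $M=\sigma^{-1}\sum f(Y_i)$.

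Convolving $\pm f_y$ with a narrow Gaussian density and recentering gives admissible functions with bounded derivatives of all orders. For fixed $R$, their sums converge in $L^2$ to the original sum. We work with such smooth $f$ in Lemmas 3–7. No constant will depend on the amount of smoothing.

Let $Y(t)$, $0\le t\le1$, be a Brownian motion with covariance $tR$ and $Y(1)=Y$, and let $\mathcal F_t$ be its filtration. Write $r=1-t$ and

$$u_r(y)=\mathrm Ef(y+\sqrt rZ),\qquad \psi_r=ru_r'',\qquad \chi_r(y)=\int e^{-(y-v)^2/(4r)}|f'(v)|\,dv.$$

Because $\int|f'|\le1$, we have $0\le\chi_r\le1$, $|\psi_r|\le1$ and $|\psi_r'|\le Cr^{-1/2}$. Put $g_i(t)=u_r'(Y_i(t))$ and $\zeta(t)=Rg(t)$. By Itô's formula, $M$ is the value at time one of $M_t=\sigma^{-1}\int_0^tg^{\mathsf T}dY$. Define

$$a_t=|\zeta(t)|^2+\frac1r\sum_i\Delta_i^2\chi_r(Y_i(t)),\qquad A=\sigma^{-3}\int_0^1a_t\,dt,$$

$$U_t=\mathrm E(\langle M\rangle_1\mid\mathcal F_t)-1,\qquad V_t=\mathrm E(A\mid\mathcal F_t)-\mathrm EA.$$

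Both $\langle M\rangle_1$ and $A$ are bounded, since $|g_i|\le\sup|f'|$ and $\chi_r\le C\sqrt r\sup|f'|$.

**Lemma 3** *There is a constant $C_0$ such that $\mathrm EA\le C_0\gamma$ and*

$$\int|d\langle M,U\rangle|\le C_0A,\qquad \int|d\langle M,V\rangle|\le C_0\beta A,\qquad \langle U\rangle\le C_0\beta A,\qquad \langle V\rangle\le C_0\beta^3A.$$

*Proof of Lemma 3.* For standard Brownian motions $\mathsf B,\mathsf B'$ with correlation $\rho$, let

$$D_r(y,y';\rho)=\mathrm E\int_0^ru_{r-v}'(y+\mathsf B_v)\,u_{r-v}'(y'+\mathsf B_v')\,dv.$$

We claim that

$$|\partial_yD_r(y,y';\rho)-\psi_r(y)u_r'(y')|\le C|\rho|\,r^{-1/2}\chi_r(y). \tag{A.3}$$

For $\rho=0$ this holds because $D_r=ru_r'(y)u_r'(y')$. In general, Itô's isometry gives $\rho D_r=\operatorname{cov}\{f(y+\mathsf B_r),f(y'+\mathsf B_r')\}$. With $k(z)=f(y'+\sqrt rz)$, it follows that

$$\rho\,\partial_yD_r=\int f'(y+\sqrt rz)\big\{\mathrm E\,k(\rho z+\sqrt{1-\rho^2}Z)-\mathrm E\,k(Z)\big\}\phi(z)\,dz.$$

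Now $\mathrm E\{Zk(Z)\}=\sqrt r\,u_r'(y')$ and $\int f'(y+\sqrt rz)z\phi(z)\,dz=\sqrt r\,u_r''(y)$. Lemma 1 and $(1+z^2)\phi(z)\le Ce^{-z^2/4}$ then yield (A.3).

For a symmetric matrix $P$,

$$\mathrm E\Big(\int_t^1g^{\mathsf T}Pg\,dv\Bigm|\mathcal F_t\Big)=\sum_{i,j}P_{ij}D_r(Y_i(t),Y_j(t);R_{ij}).$$

By Itô's formula, the gradient of the right side is the integrand in the martingale representation of $\int_0^1g^{\mathsf T}Pg\,dv$. By (A.3), its $i$th component is

$$2\psi_r(Y_i(t))(Pg)_i+e_i,\qquad |e_i|\le Cr^{-1/2}\chi_r(Y_i(t))\sum_j|P_{ij}R_{ij}|. \tag{A.4}$$

For $P=R$ the last sum is $\Delta_i$. Hence $dU=\sigma^{-2}n^{\mathsf T}dY$ with $|n|^2\le Ca_t$. For $P=R^2$ the sum is at most $\{(R^4)_{ii}\Delta_i\}^{1/2}\le K\Delta_i$, and $|R^2g|\le K|\zeta|$. The integrand for $\int|\zeta|^2dt$ therefore has squared norm at most $CK^2a_t$.

For the other part of $A$, Gaussian integration shows that the conditional mean of $\int_t^1(1-v)^{-1}\chi_{1-v}(Y_i(v))\,dv$ is $w_r(Y_i(t))$, where

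$$w_r(y)=\int_0^r\Big\{\frac2{q(r+q)}\Big\}^{1/2}\int e^{-(y-v)^2/\{2(r+q)\}}|f'(v)|\,dv\,dq\le2\sqrt2.$$

Differentiation and the Cauchy–Schwarz inequality give

$$|w_r'(y)|\le Cr^{-1/2}\int e^{-(y-v)^2/(8r)}|f'(v)|\,dv\le C\{\chi_r(y)/r\}^{1/2}.$$

Since $\Delta_i\le K$, the vector with components $\Delta_i^2w_r'(Y_i(t))$ also has squared norm at most $CK^2a_t$. Thus $dV=\sigma^{-3}l^{\mathsf T}dY$ with $|l|^2\le CK^2a_t$. The four bracket bounds follow from $K/\sigma\le C\beta$ and

$$|\zeta^{\mathsf T}n|\le Ca_t,\qquad |\zeta^{\mathsf T}l|\le CKa_t,\qquad n^{\mathsf T}Rn\le CKa_t,\qquad l^{\mathsf T}Rl\le CK^3a_t.$$

It remains to bound $\mathrm EA$. In terms of the Hermite coefficients of $f$, we have $D_1(0,0;\rho)=\sum_{q=2,4,\dots}c_q^2\rho^{q-1}$. Using $|(R^2)_{ij}|\le(\Delta_i+\Delta_j)/2$, we obtain

$$\mathrm E\int_0^1|\zeta|^2dt\le c_2^2\operatorname{tr}R^3+\sum_{i,j}|(R^2)_{ij}|R_{ij}^2\le c_2^2\operatorname{tr}R^3+\sum_i\Delta_i^2. \tag{A.5}$$

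The second part of $\int a_t\,dt$ has mean $w_1(0)\sum\Delta_i^2$. Now apply (A.1). ∎

Continue $M_t$ beyond time one by adding an independent standard Brownian motion, and keep $U_t$ and $V_t$ constant. The symbol $M$ still denotes $M_1$. Let $\tau\le2$ be the first time at which $\langle M\rangle_t=1$, and put

$$G_t=M_{t\wedge\tau},\qquad J_t=M_{t\wedge1}-G_t.$$

Then $G$ is standard normal, $M=G+J$, and $|\langle G,J\rangle|\le\langle J\rangle=|U|$. The first two bracket bounds of Lemma 3 also hold with $G$ in place of $M$. For $\ell>0$ define

$$\mathcal E=\ell|J|+\ell^2|U|+\ell^3A.$$

**Lemma 4** *There is $c_0\in(0,1]$ such that, if $\ell\beta\le c_0$ and $|\theta|\le\ell$, then for all real $z$ and integers $k\ge0$,*

$$\Pr\Big(z\le G\le z+\frac1\ell,\ k\le\mathcal E<k+1\Big)\le C\,\frac{k+1}{\ell}\exp\Big(\frac{\theta^2}2-\theta z-k+C\ell^3\gamma\Big). \tag{A.6}$$

*Proof of Lemma 4.* Split the event into four parts according to the signs $\epsilon_1,\epsilon_2$ of $J$ and $U$. For a fixed choice of signs, let $\Xi=\theta G+\Xi'$, where

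$$\Xi'=\epsilon_1\ell J+4\epsilon_2\ell^2U+(4C_0+2)\ell^3V.$$

Lemma 3 gives

$$|\langle G,\Xi'\rangle|\le\ell|U|+(4C_0+C\ell\beta)\ell^2A,\qquad \langle\Xi'\rangle\le3\ell^2|U|+C(\ell\beta)\ell^3A.$$

For small $c_0$ it follows that

$$\tfrac12\langle\Xi\rangle\le\tfrac12\theta^2+\tfrac52\ell^2|U|+(4C_0+1)\ell^3A.$$

Since $V=A-\mathrm EA$, on the chosen part of the event we have

$$\Xi-\tfrac12\langle\Xi\rangle\ge\theta G-\tfrac12\theta^2+\mathcal E-C\ell^3\gamma\ge\theta z-1-\tfrac12\theta^2+k-C\ell^3\gamma.$$

On the same event $|\langle G,\Xi'\rangle|\le C(k+1)/\ell$. Thus $G-\theta-\langle G,\Xi'\rangle$ lies in a fixed interval of length $C(k+1)/\ell$. By (G), the event has tilted probability at most $C(k+1)/\ell$. Dividing by the lower bound on the density proves (A.6). ∎

**Lemma 5** *If $x>-1$ and $(1+|x|)\beta\le c$, then*

$$\Big|\log\frac{\Pr(M>x)}{\bar\Phi(x)}\Big|\le C\{(1+|x|)\gamma^{1/3}+|x|^3\gamma\}.$$

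*Proof of Lemma 5.* Suppose $\ell\beta\le c_0$ and $|x|\le\ell/2$. If exactly one of $M,G$ exceeds $x$ and $k\le\mathcal E<k+1$, then $|G-x|\le(k+1)/\ell$. Cover this range by $2(k+1)$ intervals and use (A.6) with $\theta=x$. This gives

$$\Pr(\text{exactly one of }M,G\text{ exceeds }x)\le\frac C\ell\,e^{-x^2/2+C\ell^3\gamma}\sum_{k\ge0}(k+1)^2e^{-k/2}. \tag{A.7}$$

Take $\ell=c_0\gamma^{-1/3}$, which is allowed by (2.1). Since $e^{-x^2/2}\le C(1+|x|)\bar\Phi(x)$, the lemma follows when $(1+|x|)\gamma^{1/3}$ is below a small constant $c_1$.

In the remaining case it suffices to obtain the bound $C(1+x^3\gamma)$. Because $\gamma\le\beta\le c$, a small choice of $c$ forces $x$ to be as large as we need. Take $\ell=2x$. The upper bound on $\Pr(M>x)$ follows from (A.7).

For the lower bound let $x\le x'\le2x$. Sum (A.6), with $\theta=x'$, over $z=x'+j/\ell$, $j\ge0$, and over $k\ge m$. The result is

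$$\Pr(G>x',\ \mathcal E\ge m)\le C\bar\Phi(x')\,e^{Cx^3\gamma-m/2}.$$

Choose $m=\lceil C_2(1+x^3\gamma)\rceil$, with $C_2$ so large that the right side is at most $\bar\Phi(x')/2$. As $x\gamma\le c$ and $x$ is large, $m\le2x^2$. We may therefore take $x'=x+m/\ell$. Since $M\ge G-\mathcal E/\ell$,

$$\Pr(M>x)\ge\Pr(G>x',\ \mathcal E<m)\ge\tfrac12\bar\Phi(x')\ge\tfrac12\bar\Phi(x)e^{-Cm}.$$

The last step uses $|(\log\bar\Phi)'(v)|\le1+|v|$. ∎

*Proof of Theorem 1.* The bounds in Lemma 5 are continuous in $x$, so they survive removal of the smoothing. Apply them to both sides of (A.2). By (2.1) we have $s\le C\gamma$. For small $c$, therefore, $xs\le1$ and

$$|x_j-x|\le C(x^2\gamma+\beta)\le(1+x)/2.$$

Consequently $|\log\{\bar\Phi(x_j)/\bar\Phi(x)\}|\le C(1+x)(x^2\gamma+\beta)$. Since $\gamma\le\beta\le\gamma^{1/3}$, this proves (3.1). ∎

### A.2. Proof of Theorem 2

In Lemmas 6 and 7, $R$, $f$ and $x$ vary along a sequence with

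$$x\to\infty,\qquad x\beta\to0,\qquad x^3\delta\to0,\qquad x^3\gamma=O(1).$$

Constants in these two lemmas may also depend on the bound for $x^3\gamma$. Take $\ell=2x$. Call a sequence of random variables $\xi$ *negligible* if, for all fixed $m,\epsilon>0$,

$$\Pr(|G-x|\le m/x,\ |\xi|>\epsilon)=o(\bar\Phi(x)).$$

By (A.6), $\Pr(|G-x|\le m/x,\ \mathcal E\ge k)\le C_me^{-k/2}\bar\Phi(x)$. Hence anything bounded by $o(1)(1+\mathcal E)$ is negligible.

**Lemma 6** *Let $F$ be a martingale with bounded bracket and let $b$ be nonrandom. If $\langle F\rangle$ and $x\langle G,F\rangle-b$ are negligible, then so is $F-b$.*

*Proof of Lemma 6.* Fix $m,\epsilon,v>0$ and consider the event on which

$$|G-x|\le m/x,\qquad F-b>\epsilon,\qquad \langle F\rangle\le v^{-2},\qquad |x\langle G,F\rangle-b|\le v^{-1}.$$

For $\Xi=xG+vF$ we have $\Xi-\frac12\langle\Xi\rangle\ge\frac12x^2-m+v\epsilon-\frac32$ on this event. Moreover $G-\langle G,\Xi\rangle$ lies in a fixed interval of length $2(m+1)/x$. By (G), the event has probability at most $C_me^{-v\epsilon}\bar\Phi(x)$.

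Dropping the last two conditions adds $o(\bar\Phi(x))$. Let $v\to\infty$, and repeat the argument for $-F$. ∎

**Lemma 7** *With $m_f=\mathrm E\{f(Z)(Z^2-1)\}$,*

$$\Pr(M>x)=\bar\Phi(x)\exp\Big(\frac{m_f^3x^3\operatorname{tr}R^3}{6\sigma^3}\Big)\{1+o(1)\}.$$

*Proof of Lemma 7.* Let $H=\langle M,U\rangle$ and $b=x^3\mathrm EH=O(1)$. By (A.4) with $P=R$,

$$H=\sigma^{-3}\int_0^1\Big\{2\sum_i\psi_r(Y_i(t))\zeta_i^2+\zeta^{\mathsf T}e\Big\}dt,\qquad |e|^2\le C(a_t-|\zeta|^2). \tag{A.8}$$

*Step 1: the mean of $H$.* We have $\mathrm E\,u_r''(Y_i(t))=m_f=\sqrt2c_2$, so the linear Hermite component of $\zeta$ is $m_fRY(t)$. Put $\zeta'=\zeta-m_fRY(t)$. Orthogonality and (A.5) give

$$\mathrm E\int_0^1|\zeta'|^2dt\le\sum_i\Delta_i^2\le C\sigma^3\min(\gamma,\delta). \tag{A.9}$$

Also $(RY(t))_i$ is the sum of $\Delta_iY_i(t)$ and an independent centered Gaussian variable. Therefore

$$\mathrm E\{\psi_r(Y_i(t))(RY(t))_i^2\}=m_f\,rt\,(R^3)_{ii}+O(\Delta_i^2).$$

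Substituting in (A.8) and using the Cauchy–Schwarz inequality, we find

$$\mathrm EH=\frac{m_f^3\operatorname{tr}R^3}{3\sigma^3}+O(\sqrt{\gamma\delta}). \tag{A.10}$$

*Step 2: $x^3H-b$ is negligible.* Fix $t_0<1$ and $m_0\ge1$. Let $\bar\zeta_i$ be $\zeta_i$ clipped to $[-m_0K,m_0K]$. With $\|k\|_*^2=\sigma^{-3}\int_0^{t_0}\sum_ik_i(t)^2dt$, define

$$F_1=\big\|\{2+\psi_r(Y_i(t))\}^{1/2}\bar\zeta_i\big\|_*,\qquad F_2=\|\zeta\|_*,\qquad F_3=\|\zeta-\bar\zeta\|_*.$$

Each $F_j$ is a Lipschitz function of the path for the norm $\sup_t|Y(t)|$. The Lipschitz constant is at most $C'K\sigma^{-3/2}$, where $C'$ depends on $t_0$ and $m_0$. The Clark–Ocone formula (Nualart, 2006) then gives $F_j-\mathrm EF_j=\int q_j^{\mathsf T}dY$ with $|q_j|\le C'K\sigma^{-3/2}$. This martingale has bracket at most $C'\beta^3$, and its bracket with $G$ is at most $C'\beta A^{1/2}$ in absolute value.

By Lemma 6, $x^{3/2}(F_j-\mathrm EF_j)$ is negligible. Since $x^3\mathrm EF_j^2=O(1)$ and $x^3\operatorname{var}F_j\to0$, so is $x^3(F_j^2-\mathrm EF_j^2)$. By Lemmas 3 and 6, $x^3(A-\mathrm EA)$ is negligible as well.

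Let $\Theta=A-F_2^2+F_3^2\ge0$. In (A.8), the term $\zeta^{\mathsf T}e$ and the times $t>t_0$ together contribute at most $C\{A(A-F_2^2)\}^{1/2}$. Clipping changes the rest by at most $CF_2F_3$. Thus

$$|H-2(F_1^2-2F_2^2)|\le C(A\Theta)^{1/2}. \tag{A.11}$$

By (A.9), $\mathrm E(A-F_2^2)\le C\{(1-t_0)\gamma+\delta\}$. Since $(|z|-m_0K)_+^2\le z^4/(m_0K)^2$ and $(R^3)_{ii}\le K^2$, Gaussian fourth moments and (A.9) give $\mathrm EF_3^2\le C(\gamma/m_0^2+\delta)$. Hence

$$\limsup x^3\mathrm E\Theta\le C(1-t_0+m_0^{-2}).$$

Subtract the expectation of $H-2(F_1^2-2F_2^2)$ and use (A.11). We see that $x^3|H-\mathrm EH|$ is at most $C(1-t_0+m_0^{-2})^{1/2}$ plus a negligible variable. As $t_0$ and $m_0$ are arbitrary, Step 2 is complete.

*Step 3: comparison with a Gaussian variable.* The martingale $x^2U$ has bracket at most $C_0(x\beta)x^3A$, which is negligible. So is

$$x^3|H-\langle G,U\rangle|=x^3|\langle J,U\rangle|\le x^3(C_0|U|\beta A)^{1/2}.$$

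Step 2 and Lemma 6 now show that $x^2U-b$ is negligible.

Let $G'$ be the value of $M_t$ when $\langle M\rangle_t$ first reaches $1+b/x^2$. The martingale $F=x(M-G')$ satisfies $x|\langle G,F\rangle|\le\langle F\rangle=|x^2U-b|$. By Lemma 6 once more, $x(M-G')$ is negligible.

The parts of $\{M>x\}$ and $\{G'>x\}$ on which $|G-x|>m/x$ have probability at most $\epsilon_m\bar\Phi(x)$, where $\epsilon_m\to0$ as $m\to\infty$. There are three cases.

- For $G>x+m/x$, this follows from normality of $G$.
- For $M>x$ and $G<x-m/x$, we have $\mathcal E>2m$, so only the terms $k>2m-1$ in (A.7) contribute.
- The pair $(G,G')$ consists of the values of a Brownian motion at times $1$ and $1+b/x^2$. Given $G'=z>x$, the variable $G$ is therefore normal with mean at least $x-|b|/x$ and variance at most $|b|/x^2$.

Finally, $\Pr(|G'-x|\le\epsilon/x)\le C\epsilon\bar\Phi(x)$ for $\epsilon\le1$. It follows that

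$$\Pr(M>x)=\Pr(G'>x)+o(\bar\Phi(x))=\bar\Phi(x)e^{b/2}\{1+o(1)\},$$

and (A.10) completes the proof. ∎

**Lemma 8** *If $C\le x\le c\beta^2/\delta$, then $\Pr(T-\mu_0>xs)\ge\frac14e^{-Cx/\beta}$.*

*Proof of Lemma 8.* Let $v$ be a unit eigenvector of $R$ with eigenvalue $K$, so that $K^2v_i^2\le\Delta_i$. Shift $Y$ by $\xi=(C_1Kx/\beta)^{1/2}v$, where $C_1$ is a large constant. The likelihood ratio of the shifted law has second moment $e^{C_1x/\beta}$, and

$$|\xi|^2=C_1x(\operatorname{tr}R^2)^{1/2},\qquad \max_i\xi_i^2\le C_1x\delta/\beta^2\le C_1c.$$

Put $y=\mu_0+xs$, and note that $xs\le Cx\delta\le1$ for small $c$. The function $u(z)=\mathrm Ef_y(Z+z)$ has $u(0)=u'(0)=0$ and bounded second and third derivatives. By Lemma 2, $u''(0)$ is bounded away from zero. For small $c$ we thus have $u(\xi_i)\ge c'\xi_i^2$ and $|u'(\xi_i)|\le|\xi_i|$, with $c'$ independent of $C_1$.

If $C_1$ is large enough, the shifted mean of $\Psi(y)$ satisfies

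$$B\lambda(y)+\sum_iu(\xi_i)\ge K+x(\operatorname{tr}R^2)^{1/2}.$$

Its linear Hermite component has variance at most $K|\xi|^2$, and the higher components contribute at most $\operatorname{tr}R^2$. The total variance is at most $(C_1x+1)\operatorname{tr}R^2$. For large $x$, Chebyshev's inequality gives $\Psi(y)>K$ with shifted probability at least $\frac12$.

By the Cauchy–Schwarz inequality, this event has original probability at least $\frac14e^{-C_1x/\beta}$. It implies $T>y$. ∎

*Proof of Theorem 2.* For (a), Theorem 1 covers subsequences with bounded $x$, so let $x\to\infty$. At each stage, smooth $\pm f_y$ so little that $M$ changes by more than $x^{-2}$ with probability $o(\bar\Phi(x))$ and the exponent in Lemma 7 changes by $o(1)$. Lemma 7 then extends to $\pm f_y$. In (A.2),

$$x|x_j-x|\le C(x^3\delta+x\beta)\to0.$$

By Lemma 2, $m_f/\sigma=\pm2(Bs)^{-1}\{1+o(1)\}$. This proves (a).

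For (b), pass to a subsequence on which either $\beta^3/\gamma\to0$ or $\beta^3/\gamma$ stays away from zero. Fix a large $m$. In the first case, (a) applies at $x=m\gamma^{-1/3}$ and gives $\liminf\Pi_+(x)\ge e^{cm^3}$. In the second case, take $x=m/\beta$. Then $x\delta/\beta^2\to0$, and Lemma 8 gives

$$\Pi_+(x)\ge\tfrac14\exp\{(m^2/2-Cm)/\beta^2\}\ge\tfrac14e^{m^2/4}.$$

In both cases $x=O(\gamma^{-1/3})$, so $x\le x_N$ eventually. Since $m$ is arbitrary, (b) follows.

For (c), sufficiency is contained in (3.2). If $\gamma\ge\epsilon>0$ along a subsequence, then $\beta\ge\epsilon$. For a large fixed $x$, Lemma 8 eventually gives $\Pr(T-\mu_0>xs)\ge\frac14e^{-Cx/\epsilon}>2\bar\Phi(x)$. ∎

### A.3. Proof of Corollary 1

Parseval's identity gives $\operatorname{tr}R^2/B\to\int S^2$ and $\Delta_i\le\int S^2$, so $\delta=O(B^{-1/2})$. The covariances of $\varphi(Q_i-\mu_0)$ are bounded by the squared correlations. Dominated convergence then gives the limit of $Bs^2$.

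Each eigenvalue of $R$ has the form $\int S|\hat v_k|^2$, where $\hat v_k$ is the Fourier transform of a unit eigenvector and $\sum_k|\hat v_k|^2=B$. Jensen's inequality yields

$$\operatorname{tr}R^q\le B\int S^q,\qquad q\ge1. \tag{A.12}$$

Applying (A.12) with $q=2$ to $S1_{\{S>m\}}$ gives $K\le m+(B\int_{S>m}S^2)^{1/2}$ for every $m$. Hence $\beta\to0$, which proves (i).

For $2<q\le3$ we have $\gamma^{1/3}\le(\operatorname{tr}R^q)^{1/q}B^{-1/2}$. Together with (A.12), this proves (ii) and sufficiency in (iii).

For necessity, let $e_\omega$ be the unit Fourier vector on $\mathcal I$ at frequency $\omega$, and let $S_N(\omega)=e_\omega^*Re_\omega$ be the Fejér mean of $S$. Since $B\int e_\omega e_\omega^*\,d\omega$ is the identity matrix, Jensen's inequality gives $\operatorname{tr}R^3\ge B\int S_N^3$. Also $S_N\to S$ in $L^2$.

If $\int S^3=\infty$, Fatou's lemma now shows that $\sqrt B\gamma\to\infty$, and so $\delta/\gamma\to0$. The sequence $x_N=(B^{1/6}\gamma^{-1/3})^{1/2}$ is $o(B^{1/6})$ and satisfies $x_N^3\gamma\to\infty$. By Theorem 2(b), it violates (3.2). ∎
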